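# Batch Size Sets the Spectral Tail and the Scaling Exponent: A Solvable Feature-Learning Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that plain mini-batch SGD can give a nonlinear network spectral and scaling exponents that vary continuously with the batch size. We train the hidden layer of a wide two-layer network with activation $u_+^{3/2}$, in the limit where each token carries little signal. The exponents are governed by the accumulated noise $\tau\propto(\text{tokens})\times(\text{learning rate}/\text{batch size})^2$. For inputs on a circle, the activation covariance has tail exponent exactly
$$\alpha=\tfrac12\big(5+\sqrt{9+16e^{\tau}}\big),$$
whatever the target. We also obtain closed forms for the per-sample gradient tail and for the exponent of the token cost of kernel training from the checkpoint. Eliminating $\tau$ expresses the cost exponent through the early activation tail. In every input dimension we determine all three exponents to first order in $\tau$. Consequently the early tail ranks batch sizes by token cost with probability one, while the early loss is asymptotically no better than a coin flip.

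## 1 Introduction

Scaling exponents are usually regarded as properties of the data and the architecture. The modded-NanoGPT study of Anonymous (2027), which we call the source paper, puts this view under strain. There the batch size changes the tail exponent of the activation covariance. An early measurement of this exponent ranks runs by final token cost with Spearman correlation 0.970, against 0.212 for the early loss.

The source paper explains the ranking with fixed kernels that share a trace and have different decay exponents $q_b$. These exponents are assumed. With fixed features, plain SGD cannot produce them, because the batch size only rescales the mean learning rates. This leaves the underlying question open. Can training itself turn a batch size into an exponent, and does the early tail then measure the exponent that governs later learning?

We answer both parts in a network whose features are trained. All neurons see the same mini-batch, so gradient noise moves them by one random flow. For our activation, this flow compresses the neurons equally at every length scale. Their distribution becomes multifractal, to a degree set by the batch size, and we compute its scaling. The common trace, the batch-dependent exponents and their link to token cost then follow from the SGD recursion.

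**Related work.** Exponents for random rectified features were computed by Bach (2017) and Velikanov & Yarotsky (2021). For linear models, Wang et al. (2026) describe how learning-rate and batch schedules alter the loss curve, and Paquette et al. (2026) derive batch-dependent preconditioning by Muon. The feature spectrum is an input to both analyses. Bordelon et al. (2025) predict by dynamical mean-field theory that feature learning can improve scaling exponents. Mahoney & Martin (2019) observed batch-dependent weight spectra. Gürbüzbalaban et al. (2021) proved a batch-dependent tail index for the distribution of the iterates, which is a different object from a spectrum. Liang et al. (2026) prove a width collapse in the stationary state of noisy ReLU training. We know of no earlier theorem that derives batch-dependent activation and learning exponents from SGD.

The common-noise description of wide networks is developed for Lipschitz coefficients by Gess et al. (2022), and our limit is the noise-amplified scaling of Li et al. (2021). Flows with our borderline regularity were introduced by Malliavin (1999). Their Hölder continuity and homeomorphism property were studied by Airault & Ren (2002) and Fang & Zhang (2006). Our main new ingredient is the almost-sure multifractal spectrum in Proposition 4. Its first-order term agrees with Kahane's (1985) lognormal chaos; Bec et al. (2004) treat smooth flows at stationarity. Applying Itô's formula to a log-partition function is a spin-glass technique (Comets & Neveu, 1995). The passage from cell masses to eigenvalues follows Birman & Solomyak (1967) and Kesseböhmer & Niemann (2022).

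## 2 Framework

### 2.1 Network and training

Let $S$ be the unit sphere in $\mathbb R^d$, $d\ge2$, and put $n=d-1$. We write $dw$ or $|\cdot|$ for normalized volume and $\theta=\theta(w,w')$ for geodesic distance. A token is a pair $(x,y)$ with $x$ uniform on $S$ and $y=f^\star(x)+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$. The target may be random, with $\mathbb E\|f^\star\|_{L^2}^2<\infty$. The case $d=2$ is the continuum version of the source paper's circle-embedded cyclic task.

The network is
$$f(x)=\int\phi(w\cdot x)\,\nu(dw),\qquad \nu=\frac1m\sum_{j=1}^m\delta_{w_j},\qquad \phi(u)=u_+^{3/2},$$
with independent uniform initial weights $w_j\in S$. We run one-pass SGD on the negative log-likelihood, with mean-field learning rate $\eta$ and batch size $B$:
$$w_j\leftarrow\operatorname{normalize}\Big(w_j+\frac{\eta}{B\sigma^2}\sum_{i=1}^B\big(y_i-f(x_i)\big)\nabla_w\phi(w_j\cdot x_i)\Big).\tag{1}$$
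Here $\nabla$ is the spherical gradient. We stop after $\lfloor t\sigma^2/B\rfloor$ steps, so $t>0$ is the token count in units of $\sigma^2$.

A **checkpoint** is any limit point in law of $(f^\star,\nu)$ as $m,\sigma\to\infty$ with $\eta,B,t$ fixed. Limit points exist by compactness. In this limit, signal and noise each move the neurons a distance of order one. The **accumulated noise** is
$$\tau=c_d\,t\,(\eta/B)^2,\qquad c_d=\tfrac9{32}(d^2-1)\,\mathbb E[(x_1)_+x_2^2],\qquad c_2=\tfrac9{32\pi},$$
where $x_1,x_2$ are two coordinates of $x$.

### 2.2 Spectral diagnostics and token cost

Put $Rg(w)=\mathbb E_x[g(x)\phi(w\cdot x)]$, and define two operators on $L^2(S)$ by
$$\langle g,K_{\rm act}g\rangle=\int(Rg)^2d\nu,\qquad \langle g,K_{\rm grad}g\rangle=\int\Big(\tfrac94(Rg)^2+|\nabla Rg|^2\Big)d\nu .$$
The first carries the spectrum of the activation covariance, up to a rank-one centering that affects no exponent. The second is the tangent kernel of the hidden weight matrix. Up to normalization, its eigenvalues are the squared singular values of the population per-sample gradient matrix in our limit. Both traces are independent of $\nu$, so all regimes have exactly the same rate budget.

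We treat both operators together, writing $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $K$ and
$$a=4\ \text{ if }K=K_{\rm act},\qquad a=2\ \text{ if }K=K_{\rm grad}.$$
Each $\lambda_j$ is continuous in $\nu$. Hence finite networks approximate a checkpoint on any fixed range of ranks.

We measure token cost in the source paper's kernel model, now with the kernel that SGD has produced:
$$\mathcal L(N)=\|e^{-NK}(f^\star-f)\|^2,\qquad T_\varepsilon=\inf\{N:\mathcal L(N)\le\varepsilon\}.$$
For statements about cost we use a **power-law target**
$$f^\star=\sum_{k\ge1}k^{-p/2}\xi_kY_k,\qquad 1<p\le1+1/n.$$
The $\xi_k$ are independent standard Gaussians, and the $Y_k$ are orthonormal real spherical harmonics ordered by degree.

## 3 Batch Size Sets the Tail Exponent

**Theorem 1.** *For every target and every checkpoint, the following hold almost surely.*

*(i) If $d=2$, then $\lambda_j=j^{-\alpha+o(1)}$, where $\alpha>a$ solves*
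$$(\alpha-1)(\alpha-a)=a\,e^{\tau}.\tag{2}$$

*(ii) If $d\ge2$ and $\tau\le\tau_0(d)$, then every limit point of $\log(1/\lambda_j)/\log j$ equals*
$$1+\frac an+\frac{a\,\tau}{n(n+a)}+O(\tau^{5/4}).$$

Setting $\tau=0$ recovers the exponent at initialization. The exponent leaves this value as soon as training starts, and a smaller batch steepens the tail faster. On the circle, the two diagnostics satisfy a relation with no free parameter:
$$(\alpha_{\rm act}-1)(\alpha_{\rm act}-4)=2(\alpha_{\rm grad}-1)(\alpha_{\rm grad}-2).$$

## 4 Early Tails Determine Token Cost

**Theorem 2.** *For a power-law target and every checkpoint, the following hold almost surely.*

*(i) If $d=2$, then $T_\varepsilon=\varepsilon^{-\gamma+o(1)}$, where $\gamma>e^\tau-1$ solves*
$$\frac a\gamma+\frac{e^\tau}{\gamma+1-e^\tau}=p-1.\tag{3}$$

*(ii) If $d\ge2$ and $\tau\le\tau_0(d,p)$, then every limit point of $\log T_\varepsilon/\log(1/\varepsilon)$ equals*
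$$\frac1{n(p-1)}\Big(n+a+\frac{np+a}{n+a}\,\tau\Big)+O(\tau^{5/4}).$$

**A quantitative forecast.** On the circle, $e^\tau=(\alpha_{\rm act}-1)(\alpha_{\rm act}-4)/4$. Given the data exponent $p$, the activation tail therefore determines the cost exponent, with no knowledge of $\eta$, $B$ or $t$.

For example, take $p=2$ and $K=K_{\rm grad}$. When $\alpha_{\rm act}$ moves from 5 to 6, $\gamma$ moves from 3 to $3+\sqrt6\approx5.45$. A kernel with the same eigenvalues and Fourier eigenvectors would have $\gamma=\alpha_{\rm grad}\approx3.79$. The difference comes from the eigenvectors, which training also changes.

**Corollary 3.** *Consider finitely many independent runs on one power-law target, with distinct ratios $\eta/B$ and a common token count $t$.*

*(i) Suppose that $d=2$ or that $t$ is small enough. Almost surely, for all sufficiently small $\varepsilon$, the activation tail exponent ranks the runs by $T_\varepsilon$ with Spearman correlation $+1$. For $d\ge3$, any limit point in Theorem 1(ii) may serve as the exponent.*

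*(ii) The probability that the checkpoint loss $\|f^\star-f\|^2$ orders a given pair correctly tends to $1/2$ as $t\to0$.*

## 5 The Mechanism: Noise Makes the Neurons Multifractal

Project the dyadic subdivisions of the faces of a cube radially onto $S$. For $d=2$, use equal dyadic arcs instead. This gives nested partitions $\mathcal D_r$, $r=2^{-i}$, into cells $Q$ of size $r_Q=r$. Put
$$Z_r(q)=\sum_{Q\in\mathcal D_r}\nu(Q)^q .$$

**Proposition 4.** *Almost surely every cell has positive mass. For each fixed $q$, the following hold almost surely.*

*(i) Let $d=2$ and $\zeta(q)=\dfrac{qe^\tau}{1+q(e^\tau-1)}$. If $-\dfrac1{2e^\tau-1}<q<1$, then $Z_r(q)=r^{\zeta(q)-1+o(1)}$.*

*(ii) Let $d\ge2$, $\tau\le\tau_0(d)$ and $\zeta(q)=nq+\tau q(1-q)$. If $|q|\le1$, then $Z_r(q)=r^{\zeta(q)-n+O(\tau^{3/2})}$ for all small $r$.*

A cell contributes an eigenvalue of order $\nu(Q)r_Q^a$. Crowded cells, described by $q>0$, set the tail exponent. Depleted cells, described by $q<0$, are where learning stalls, and they set the token cost. Both are controlled by the same function $\zeta$, which is why the tail forecasts the cost.

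## 6 Conclusion

In this model the batch size is written into the features as an exponent. The early spectrum reads that exponent, and it fixes the scaling law of subsequent kernel training.

The result has several limits. The power $3/2$ is special, since it is where $\phi''$ just fails to be square-integrable. Smoother activations generate diffeomorphisms, for which this mechanism should affect only constants, while rougher flows on the circle coalesce (Harris, 1984). We assume isotropic inputs, normalized neurons, fixed output weights and large label noise. Token cost refers to the frozen checkpoint kernel. For $d\ge3$ we have only the first-order law. We make no claim that this is the mechanism at work in transformers trained with Muon.

## Appendix

Appendix A reduces SGD to a stochastic flow. Appendix B proves Proposition 4. Appendix C converts cell masses into spectra and losses, and Appendix D proves the main results. Throughout, $l=\log(1/r)$, $\varsigma=n/2+2$, and $H^j$ is the Sobolev space on $S$.

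## A From SGD to a Stochastic Flow

**Lemma 5.** *The operator $R$ is an isomorphism from $H^j$ onto $H^{j+\varsigma}$ for every $j$. The vector fields $V_k=c_d^{-1/2}\nabla RY_k$ satisfy*
$$\sum_k|V_k(w)-V_k(w')|^2\le C\theta^2\log\frac{e\pi}\theta,\tag{4}$$
$$\sum_k\operatorname{div}V_k(w)\operatorname{div}V_k(w')=2\log\frac1\theta+O(1),\tag{5}$$
*where the second series converges in $L^2(S\times S)$.*

*Proof.* By the Funk–Hecke formula, $R$ acts on degree $\ell$ as a constant multiple of
$$\big[\Gamma(\tfrac74-\tfrac\ell2)\,\Gamma(\tfrac34+\tfrac{\ell+d}2)\big]^{-1}.$$
This never vanishes. By the reflection formula its modulus is $\asymp(1+\ell)^{-\varsigma}$.

Write $\kappa(z)=\mathbb E[\phi(w\cdot x)\phi(w'\cdot x)]$ with $z=\cos\theta$. By homogeneity, $\kappa$ is a multiple of the same expectation for Gaussian $x$. The identity $u\phi'=\frac32\phi$ gives the Hermite recursion $\mathbb E[\phi\,He_{j+2}]=(\frac32-j)\mathbb E[\phi\,He_j]$. Comparing power series and then differentiating, we get
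$$(1-z^2)\kappa''=\tfrac94\kappa-2z\kappa',\qquad(1-z^2)\kappa'''=\tfrac14\kappa'.$$
The function $\kappa'$ is a multiple of $\mathbb E[(G_+G'_+)^{1/2}]$ for standard Gaussians with correlation $z$. It is therefore continuous, and it is $O(1+z)$ near $-1$. Integrating the second equation gives
$$\kappa''=\tfrac14\kappa'(1)\log(1/\theta)+O(1),\qquad\kappa'(1)=\mathbb E[\phi'(x_1)^2x_2^2]=\frac{8c_d}{n(n+2)}.$$
Now $c_d\sum_kV_k(w)\cdot V_k(w')=(n-1+z^2)\kappa'-z(1-z^2)\kappa''$, which yields (4).

The series in (5) is $\Delta^2\kappa/c_d$. The function $\Delta\kappa=\frac94\kappa-(n+2)z\kappa'$ is $C^1$ on $S\times S$, so $\Delta^2\kappa$ has no singular part on the diagonal. The two equations give $\Delta^2\kappa=n(n+2)z^2\kappa''+O(1)$, which is (5). ∎

Let $W^k$ be independent Brownian motions, and consider
$$d\Phi_s(w)=\sum_kV_k(\Phi_s(w))\circ dW_s^k,\qquad\Phi_0=\mathrm{id}.\tag{6}$$

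**Lemma 6.** *Equation (6) has a pathwise unique solution, which is a flow of homeomorphisms. Moreover:*

*(i) $\Phi_\tau^{-1}$ has the same law as $\Phi_\tau$.*

*(ii) If $\tau\le\tau_0(d)$ and $\delta=C\sqrt\tau$, there is a finite random $\Xi$ such that, for all $s\le\tau$ and all $w,w'$,*
$$\Xi^{-1}\theta^{1+\delta}\le|\Phi_s(w)-\Phi_s(w')|\le\Xi\,\theta^{1-\delta}.$$

*(iii) For a finite union of cells $Q$, the volume $X_Q(s)=|\Phi_s(Q)|$ has a version that is a positive continuous martingale. Its covariations are $d\langle X_Q,X_{Q'}\rangle=X_QX_{Q'}c_{QQ'}\,ds$, where*
$$c_{QQ'}=\frac2{X_QX_{Q'}}\int_{\Phi_sQ}\int_{\Phi_sQ'}\log\frac1\theta\;+O(1).\tag{7}$$

*Proof.* We prove uniform estimates for smooth truncations and pass to the limit. Keeping degrees at most $L$ gives a flow of diffeomorphisms $\Phi^L$. Its inverse at time $\tau$ solves the same equation driven by $W_{\tau-s}-W_\tau$ (Kunita, 1990), so (i) holds for $\Phi^L$.

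Summed over one degree, the tangent fields $\sum\nabla_{V_k}V_k$ and $\sum V_k\operatorname{div}V_k$ are $O(d)$-invariant, so they vanish. By the first identity, the Itô drift in $\mathbb R^d$ is a constant multiple of $\Phi^L$, with the constant bounded and convergent in $L$. By the second, the Jacobian has no Itô drift, so
$$d|\Phi_s^LQ|=\sum_{\deg Y_k\le L}\Big(\int_{\Phi_s^LQ}\operatorname{div}V_k\Big)dW^k_s.\tag{8}$$

*Hölder bounds.* Let $U_s=\log\big(2e/|\Phi^L_s(w)-\Phi^L_s(w')|\big)\ge1$. By (4), the drift and the quadratic variation rate of $U$ are $O(U)$, uniformly in $L$. Hence $\sqrt U$ has drift $O(\sqrt U)$ and a martingale part $M$ of bounded rate. For $\tau\le1$, Gronwall's inequality gives
$$\sup_{s\le\tau}\big|\sqrt{U_s}-\sqrt{U_0}\big|\le C\big(\tau\sqrt{U_0}+\sup_{s\le\tau}|M_s|\big),$$
and $\mathbb P(\sup|M|>A\sqrt{\tau l})\le2r^{cA^2}$.

Choose nested maximal $r^2$-separated nets, and take $A$ large. Except with probability $Cr$, every pair in the net at scale $r$ satisfies $\sup_s|U_s-U_0|\le C\sqrt\tau\,l$.

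Suppose this holds for all $r\le r_0$, with $r_0$ small. Chaining through the nets shows that the images of a point and of its nearest net point stay within $Cr^{2-C\sqrt\tau}$. Two points at distance $\theta\ge r$ therefore have images at distance between $c\theta r^{C\sqrt\tau}$ and $C\theta r^{-C\sqrt\tau}$, provided $\tau$ is small. Taking $r\asymp\min(\theta,r_0)$ proves (ii) for $\Phi^L$, with $\Xi$ tight in $L$.

*The limit.* By (4), Doob's inequality and concavity, the quantity $e(s)=\mathbb E\sup_{u\le s}|\Phi_u^L(w)-\Phi_u^{L'}(w)|^2$ satisfies
$$e(s)\le o(1)+C\int_0^se\log(C/e)\,du\qquad(L,L'\to\infty).$$
Osgood's lemma gives $e\to0$. The same estimate gives pathwise uniqueness.

By the Hölder bounds, $\Phi^L$ and its inverse converge uniformly in probability. Composing short time intervals extends this convergence to every $\tau$. This proves the homeomorphism property, (i) and (ii).

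For open $O$, Fatou's lemma and (8) give $\mathbb E|\Phi_sO|\le|O|$. Thus $|\Phi_s\partial Q|=0$ almost surely, and $1_{\Phi^L_sQ}\to1_{\Phi_sQ}$ in $L^2$. The map $u\mapsto(\int u\operatorname{div}V_k)_k$ is bounded from $L^2$ to $\ell^2$, so (8) passes to the limit. Equation (5) then gives (7). Positivity holds because $\Phi_\tau Q$ has interior and a nonnegative martingale cannot leave zero. ∎

**Lemma 7.** *Let $\mathbb Q$ be the law of $(f^\star,(\Phi_\tau)_*dw)$, with $\Phi$ independent of $f^\star$. The law $\mathbb P$ of any checkpoint satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Ct$. In particular, $\mathbb P\ll\mathbb Q$.*

*Proof.* The signal only shifts the mean of the residuals. The weights in (1) are a function of the initialization, the inputs and the normalized residuals $(y_i-f(x_i))/\sigma$. Given the target, the past and $x_i$, such a residual is Gaussian with variance 1 and mean $(f^\star-f)(x_i)/\sigma$.

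Compare this with the law under which the residuals are independent standard Gaussians. There are at most $t\sigma^2$ tokens and $0\le f\le1$. By the chain rule, the relative entropy is at most
$$\sum_i\frac{\mathbb E\|f^\star-f\|^2}{2\sigma^2}\le Ct .$$

Under the comparison law, any fixed set of neurons is a Markov chain independent of $f^\star$. Per token, the tangential increments are centered, with covariance $c_d(\eta/B\sigma)^2\sum_kV_k(w)\otimes V_k(w')$ and third moments $O(\sigma^{-3})$. Normalization supplies the Itô drift of (6).

The limiting coefficients are continuous, and the martingale problem is well posed by Lemma 6. The chain therefore converges to the motion of those points under $\Phi$ (Stroock & Varadhan, 1979, §11.2). By exchangeability, all moments of $\nu$ converge to those of $(\Phi_\tau)_*dw$. Data processing and lower semicontinuity of relative entropy finish the proof. ∎

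It therefore suffices to prove almost-sure statements under $\mathbb Q$. There $\nu(Q)=|\Phi_\tau^{-1}Q|$, so by Lemma 6(i) the family $(\nu(Q))_Q$ has the law of $(X_Q(\tau))_Q$.

## B Proof of Proposition 4

Positivity of the masses follows from Lemma 6(iii). We will use the following consequence of rearrangement. If a probability measure $\mu$ on $S$ has density at most $M$, then
$$\sup_w\int\log\frac1{\theta(w,w')}\,\mu(dw')\le\frac1n\log M+C.\tag{9}$$

### B.1 Every dimension

The Hölder bounds determine the covariances (7) up to a relative error $O(\delta)$. Put $Z=\sum_{Q\in\mathcal D_r}X_Q^q$ and $G_Q=X_Q^q/Z$. Itô's formula gives
$$d\log Z=dM+\tfrac12q(q-1)\sum_QG_Qc_{QQ}\,ds-\tfrac12d\langle M\rangle,$$
where $M$ is a local martingale with $d\langle M\rangle=q^2\sum_{Q,Q'}G_QG_{Q'}c_{QQ'}\,ds$.

By Lemma 6(ii), for small $r$ each $\Phi_sQ$ has diameter at most $r^{1-2\delta}$ and contains a ball of radius $r^{1+2\delta}$. Hence (7) and (9) give $c_{QQ}=2l(1+O(\delta))$.

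The same bounds show that the probability density $\sum_QG_Q1_{\Phi_sQ}/X_Q$ is at most $r^{-C\delta}$. Applying (9) to it gives $\langle M\rangle_\tau\le C\delta\tau l$. By the exponential martingale inequality and Borel–Cantelli, $|M_\tau|\le l^{3/4}$ for all small $r$.

Since $\log Z(0)=n(1-q)l+O(1)$, we obtain
$$\log Z(\tau)=\big[n(1-q)-\tau q(1-q)+O(\tau\delta)\big]\,l .$$
As $\delta=C\sqrt\tau$, this is part (ii). ∎

### B.2 The circle

Here the covariances are functions of arc lengths alone, and this gives exact exponents. Constants may depend on $\tau$ and $q$. For an arc $I$, put $U_I=\log(1/X_I)\ge0$. By (7) and (9),
$$c_{IP}=2U_P+O(1)\qquad\text{for arcs }I\subset P.\tag{10}$$

**Upper bound.** For $b<1$, let
$$q_s(b)=\frac b{b+(1-b)e^s},\qquad\text{so that}\quad\dot q_s=q_s^2-q_s,\quad q_0=b.$$
Take $b=\zeta(q)$. Then $b\in(-1,1)$ and $q_\tau=q$.

For deterministic exponents $e_i(s)$, the product $\prod_iX_i^{e_i}$ has relative drift
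$$\tfrac12\sum_{i,j}e_ie_jc_{ij}-\tfrac12\sum_ie_ic_{ii}-\sum_i\dot e_iU_i.\tag{11}$$
For $X_I^{q_s}$ this equals $(q_s^2-q_s-\dot q_s)U_I+O(1)=O(1)$. Therefore $\mathbb E\sum_{I\in\mathcal D_r}X_I(\tau)^q\le Cr^{b-1}$. Markov's inequality and Borel–Cantelli give the upper bound.

**Lower bound.** The sum can fall far below its mean only by concentrating on nearby cells. We show that this concentration is itself bounded by the size of the fall.

*Step 1: localization.* Keep only the cells in a fixed half circle, and stop when the image of the other half first has length $e^{-A}$. The probability of stopping before $\tau$ tends to zero as $A\to\infty$. So it suffices to argue for fixed $A$, and constants may now depend on it.

For retained cells $I,J$, let $P=P(I,J)$ be the smallest arc of the half circle containing both. Before stopping,
$$c_{IJ}=2U_P+O(1).\tag{12}$$
Indeed, circle distances within $\Phi_sP$ are comparable to distances along that arc. Either one of $\Phi_sI,\Phi_sJ$ fills a third of it, and (9) applies, or the two are a third of its length apart.

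*Step 2: two more products with bounded drift.* Fix a small $\delta>0$ and put $q_s^\pm=q_s(b\pm\delta)$. Consider
$$X_I^{q_s}X_J^{q_s}X_{P(I,J)}^{-q_s}\qquad\text{and}\qquad X_I^{q_s}X_{P'}^{q_s^\pm-q_s}\quad(I\subset P').$$
Insert (10) and (12) into (11). The coefficients of $U_I$ and $U_J$ vanish as before. In the first product, $U_P$ has coefficient
$$2q_s^2-4q_s^2+q_s^2+q_s+\dot q_s=0.$$
In the second, $U_{P'}$ has coefficient
$$\big((q_s^\pm)^2-q_s^\pm-\dot q_s^\pm\big)-\big(q_s^2-q_s-\dot q_s\big)=0.$$
So each product, multiplied by $e^{-Cs}$, is a supermartingale.

Let $\mathcal P(I)$ be the set of $O(l)$ arcs of dyadic length that have $I$ at one end. Summing over retained cells, define
$$Z=\sum_IX_I^{q_s},\qquad\Sigma^0=\sum_{I,J}X_I^{q_s}X_J^{q_s}X_P^{-q_s}|P|^{b-1},$$
$$\Sigma^\pm=\sum_I\sum_{P'\in\mathcal P(I)}X_I^{q_s}X_{P'}^{q_s^\pm-q_s}|P'|^{\mp\delta}.$$
Initially $Z=Z_0=\frac12r^{b-1}$, $\Sigma^0\le ClZ_0^2$ and $\Sigma^\pm\le ClZ_0$. By the maximal inequality, the bounds
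$$Z\le e^{\sqrt l}Z_0,\qquad\Sigma^0\le e^{\sqrt l}Z_0^2,\qquad\Sigma^\pm\le e^{\sqrt l}Z_0\tag{13}$$
hold throughout, except with probability $Cle^{-\sqrt l}$. We also stop when one of them fails.

*Step 3: the fall bounds the concentration.* Put $y=\log(Z_0/Z)+2\sqrt l$, so that $y\ge\sqrt l$. Draw $I$ and $J$ independently with probabilities $X_I^{q_s}/Z$. Let $u$ and $v$ be the resulting averages of $U_P$ and $\log(1/|P|)$.

Jensen's inequality applied to $\Sigma^0/Z^2$, together with (13), gives
$$q_su+(1-b)v\le2y.\tag{14}$$
The arc $P(I,J)$ lies between two members of $\mathcal P(I)$ of comparable length, and $X_P$ is monotone in $P$. Hence the average of $X_P^{q_s^\pm-q_s}|P|^{\mp\delta}$ is at most $C\Sigma^\pm/Z$. Jensen's inequality gives, for large $l$,
$$-(q_s^\pm-q_s)u\pm\delta v\le2y .$$
Together these two inequalities say that $|v-u\,\partial_bq_s|\le C\delta u+2y/\delta$, with $C$ independent of $\delta$.

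Substitute this into (14). Up to $O(\delta)$, the coefficient of $u$ is
$$q_s+(1-b)\,\partial_bq_s=\frac{b^2+(1-b^2)e^s}{(b+(1-b)e^s)^2}.$$
This is bounded away from zero on $[0,\tau]$, because $|b|<1$. Fixing $\delta$ small enough, we conclude that $u\le Cy$.

*Step 4: the concentration bounds the fall.* By Itô's formula and (12), $y$ has drift $q_s^2u+O(1)$ and quadratic variation rate $2q_s^2u+O(1)$. By Step 3, both are at most $Cy$. Since $y\ge1$, the stopped process $e^{-Cs}y^8$ is a supermartingale.

It starts from $(2\sqrt l)^8$, so $y$ reaches $l^{3/4}$ with probability at most $Cl^{-2}$. This probability and the failure probability of (13) are summable over dyadic $r$. Thus $Z(\tau)\ge Z_0e^{-l^{3/4}}$ for all small $r$, which proves part (i). ∎

## C From Cell Masses to Spectra and Losses

This appendix is deterministic. Put $h=n(p-1)/2\in(0,\frac12]$ and
$$E(Q)=\nu(Q)r_Q^a,\qquad\bar{\mathcal L}(N)=\sum_kk^{-p}\|e^{-NK}Y_k\|^2 .$$
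On degree $\ell$ we have $k^{-p}\asymp(1+\ell)^{-n-2h}$.

**Lemma 8.** *Suppose every cell has positive mass. For $\lambda>0$, small dyadic $r$ and large $N$:*

*(i) $\#\{j:\lambda_j>C\lambda\}\le C+C\,\#\{Q:E(Q)>\lambda\}$.*

*(ii) $\#\{j:\lambda_j\ge c\lambda\}\ge c\,\#\{Q\in\mathcal D_r:E(Q)\ge\lambda\}$.*

*(iii) $\bar{\mathcal L}(N)\ge c\,r^{n+2h}\,\#\{Q\in\mathcal D_r:NE(Q)\le c\}$.*

*(iv) $\bar{\mathcal L}(N)\le C\log N\sum_{Q:\,NE(Q)\le1}r_Q^{n+2h}$.*

*In (i) and (iv), $Q$ ranges over cells of all sizes.*

*Proof.* Write $F=Rg$, so that $\|F\|_{H^\varsigma}\asymp\|g\|$. In the chart of a cell $Q$, let $\pi_Q$ be the $L^2$ projection onto polynomials of degree less than $\varsigma$. The Sobolev embedding and the Bramble–Hilbert lemma (Dupont & Scott, 1980) give
$$\sup_Q|\nabla^i(F-\pi_QF)|\le Cr_Q^{2-i}|F|_{H^\varsigma(Q)},\qquad i=0,1.\tag{15}$$
Over disjoint cells, the squared seminorms sum to at most $C\|F\|_{H^\varsigma}^2$.

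*Part (i).* Partition $S$ into the maximal cells with $E(Q)\le\lambda$. Each of them that is not a top-level cell has a parent with $E>\lambda$, which bounds their number. If $\pi_QF=0$ on all of them, then (15) gives $\langle g,Kg\rangle\le C\lambda\|g\|^2$. These are $C$ linear conditions per cell, so the min–max principle applies.

*Part (ii).* Select a fixed fraction of the listed cells whose $r$-neighborhoods are disjoint. In each neighborhood take a bump $F_Q$ at scale $r$, with $F_Q=1$ on $Q$ if $a=4$, and $|\nabla F_Q|\ge1/r$ on $Q$ if $a=2$.

For $F=\sum u_QF_Q$, interpolation between integer orders gives
$$\|F\|_{H^j}^2\le C_jr^{n-2j}|u|^2\qquad(j\ge0).\tag{16}$$
Thus $\|g\|^2\le Cr^{-4}|u|^2$, while $\langle g,Kg\rangle\ge\lambda r^{-4}|u|^2$. The min–max principle gives the claim.

*Part (iii).* Nearly empty cells support functions that the kernel has not yet learned. Take a rescaled bump $F_Q$ supported inside each listed cell, and let $\mathcal E$ be the span of the functions $R^{-1}F_Q$.

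The bound (16) holds, and it is two-sided for $j=0,1$. By log-convexity it is two-sided for $j=\varsigma$. Hence every $g\in\mathcal E$ satisfies $\|g\|_{H^1}\le Cr^{-1}\|g\|$. If the threshold $c$ is small, it also satisfies
$$\|(1-e^{-NK})g\|^2\le N\langle g,Kg\rangle\le\|g\|^2/16 .$$

Let $\Pi$ project onto degrees at most $C'/r$, with $C'$ large. Then $\|\Pi e^{-NK}g\|\ge\|g\|/2$ on $\mathcal E$, so $\|e^{-NK}\Pi\|_{\rm HS}^2\ge\dim\mathcal E/4$. Finally, $k^{-p}\ge cr^{n+2h}$ on the range of $\Pi$.

*Part (iv).* We bound the unlearned part of a function by the local resolution of $\nu$. Let $(g_i)$ be an orthonormal basis for the inner product $\langle g,(1+NK)g'\rangle$, and put $F_i=Rg_i$. Since $e^{-2NK}\preceq(1+NK)^{-1}=\sum_ig_i\otimes g_i$, Lemma 5 gives
$$\bar{\mathcal L}(N)\le C\sum_i\|F_i\|_{H^{2-h}}^2\le C\sum_i\Big(\|F_i\|_{H^1}^2+\iint\frac{|\nabla F_i(w)-\nabla F_i(w')|^2}{\theta^{\,n+2-2h}}\Big).\tag{17}$$

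Fix a large constant $i_0$. Call a cell *resolved* if all its descendants $i_0$ generations down have $NE>1$. Top-level cells are resolved for large $N$. Let $\varrho(w)\ge N^{-1/a}$ be the size of the smallest resolved cell $P$ containing $w$. The child of $P$ containing $w$ is not resolved, so
$$\int\varrho^{2h}\,dw\le C\sum_{NE(Q)\le1}r_Q^{n+2h}.\tag{18}$$

Suppose $\langle g,(1+NK)g\rangle\le1$, and write $\varrho=\varrho(w)$. Each of the stated descendants $Q$ of $P$ contains a point where the integrand defining $K$ is at most $1/(N\nu(Q))\le\varrho^a$. At these points, $|F|\le\varrho^2$ if $a=4$, and $|F|+|\nabla F|\le C\varrho$ if $a=2$.

By (15), the polynomial $\pi_PF$ obeys the same bounds at these points, up to a constant. The points are $C2^{-i_0}\varrho$-dense in $P$. For large $i_0$, Markov's polynomial inequality therefore gives $|\pi_PF|+|\nabla\pi_PF|\le C\varrho$ throughout $P$ in both cases. Using (15) again,
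$$|F(w)|+|\nabla F(w)|\le C\varrho(w).$$

By duality, $\sum_i(F_i^2+|\nabla F_i|^2)(w)\le C\varrho(w)^2$. Combining this with (4) and $(1+NK)^{-1}\preceq1$ gives
$$\sum_i|\nabla F_i(w)-\nabla F_i(w')|^2\le C\min\Big\{\theta^2\log\frac{e\pi}\theta,\ \varrho(w)^2+\varrho(w')^2\Big\}.$$
Split the integral in (17) at $\theta=\varrho$. This yields $\bar{\mathcal L}(N)\le C\log N\int\varrho^{2h}$, and (18) finishes the proof. ∎

## D Proofs of the Main Results

We treat both cases of Proposition 4 together. Let $e$ bound the error in its exponent. On the circle $e>0$ is arbitrary, and in general $e=C\tau^{3/2}$.

**Counting cells of a given mass.** Fix $q$ and a small $\delta$, let $M$ bound $|\zeta''|$ near $q$, and put $e'=M\delta+3e/\delta$. The cells with $\nu(Q)>r^{\zeta'(q)-e'}$ contribute to $Z_r(q)$ at most
$$Z_r(q+\delta)\,r^{-\delta(\zeta'(q)-e')}\le r^{\zeta(q)-n+2e}=o(Z_r(q)).$$
The same argument with $q-\delta$ disposes of the cells with $\nu(Q)<r^{\zeta'(q)+e'}$. Hence, for all small $r$,
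$$\#\big\{Q\in\mathcal D_r:\ r^{\zeta'(q)+e'}\le\nu(Q)\le r^{\zeta'(q)-e'}\big\}\ge r^{\zeta(q)-q\zeta'(q)-n+O(e')}.\tag{19}$$
On the circle, $e'$ can be made arbitrarily small. In general, $M=2\tau$ and $\delta=\tau^{1/4}$ give $e'=O(\tau^{5/4})$.

**Proof of Theorem 1.** Let $q\in(0,1)$ solve $\zeta(q)+aq=n$. For $q'=q+Ce$, the series $\sum_rr^{aq'}Z_r(q')$ converges. Therefore $\#\{Q:E(Q)>\lambda\}=O(\lambda^{-q'})$.

Conversely, choose the smallest dyadic $r$ with $r^{a+\zeta'(q)+e'}\ge\lambda$. The cells in (19) then have $E(Q)\ge\lambda$. Their number is at least
$$r^{-q(a+\zeta'(q))+O(e')}=\lambda^{-q+O(e')}.$$
Lemma 8(i) and (ii) now give $\lambda_j=j^{-1/q+O(e')}$ for large $j$.

Put $\alpha=1/q$. On the circle, the equation for $q$ reads $e^\tau/(\alpha+e^\tau-1)=1-a/\alpha$, which rearranges to (2). In general it reads $n\alpha=n+a+\tau(1-q)$, with $1-q=a/(n+a)+O(\tau)$. This gives part (ii). ∎

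**Proof of Theorem 2.** Let $\chi\in(0,\frac12)$ solve $a\chi-\zeta(-\chi)=2h$ in the range of Proposition 4. On the circle such a root exists because $2h\le1$.

For $\chi'=\chi-Ce$, Lemma 8(iv) gives
$$\bar{\mathcal L}(N)\le CN^{-\chi'}\log N\sum_rr^{n+2h-a\chi'}Z_r(-\chi'),$$
and the series converges.

For the lower bound, apply (19) with $q=-\chi$, at the largest dyadic $r$ satisfying $Nr^{a+\zeta'(q)-e'}\le c$. Lemma 8(iii) gives
$$\bar{\mathcal L}(N)\ge r^{\chi(a+\zeta'(q))+O(e')}=N^{-\chi-O(e')}.$$

It remains to pass from $\bar{\mathcal L}$ to $\mathcal L$. Under $\mathbb Q$ and given $\nu$, the quantity $\|e^{-NK}f^\star\|^2$ is a nonnegative Gaussian quadratic form with mean $\bar{\mathcal L}(N)$. Such a form exceeds $1/u$ times its mean with probability at most $u$. By a Chernoff bound, it falls below $u$ times its mean with probability at most $2\sqrt u$. Borel–Cantelli along dyadic $N$, with monotonicity in $N$, shows that it obeys the same exponent bounds as $\bar{\mathcal L}$.

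The checkpoint function satisfies $\langle f,g\rangle^2=(\int Rg\,d\nu)^2\le\langle g,Kg\rangle$. Hence $\|e^{-NK}f\|^2\le1/N$, which is negligible because $\chi<\frac12$. We conclude that $\mathcal L(N)=N^{-\chi+O(e')}$ and $T_\varepsilon=\varepsilon^{-1/\chi+O(e')}$.

Put $\gamma=1/\chi$. On the circle, the equation for $\chi$ is (3). In general it reads $2h\gamma=n+a+\tau(1+\chi)$, with $1+\chi=(np+a)/(n+a)+O(\tau)$. This gives part (ii). ∎

**Proof of Corollary 3.** *Part (i).* The solutions of (2) and (3) are strictly increasing in $\tau$, which settles $d=2$. For general $d$, the values of $\tau$ differ between runs by order $t$. The first-order coefficients in both theorems are positive, and the errors are $O(t^{5/4})$. For small $t$, both exponents therefore order the runs by $\eta/B$.

*Part (ii).* The early loss is dominated by a symmetric fluctuation. Apply the proof of Lemma 7 to the two runs jointly. By Pinsker's inequality, we may replace them by independent flows at a cost $O(\sqrt t)$ in total variation.

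Condition on $f^\star$. Let $f_0$ be the constant function computed by uniformly distributed neurons, and put $F=R(f^\star-f_0)$. Almost surely $F$ is nonconstant and lies in $H^{\varsigma+h/2}\subset C^2$. For each run,
$$\|f^\star-f\|^2-\|f^\star-f_0\|^2=-2\int\big(F(\Phi_\tau w)-F(w)\big)\,dw+\|f-f_0\|^2 .$$
The last term has mean $O(\tau)$. By Itô's formula, the integral is $O(\tau)$ plus a continuous martingale. The quadratic variation of this martingale, divided by $\tau$, converges in probability to $\sum_k(\int F\operatorname{div}V_k)^2>0$.

After division by $\sqrt t$, the two changes in loss therefore converge to independent, centered, nondegenerate Gaussians. Each ordering has limiting probability $1/2$. ∎
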